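# Exact Risk of Deep Estimators for Unbounded Density Ratios: Limits of Error Control under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yu and Huang (2025) showed that deep ReLU networks estimate a sub-exponential density ratio at the minimax rate, up to logarithmic factors. In this paper, we determine how far this guarantee can be improved. For networks of fixed width, depth $L$ and range $[0,B]$, we give conditions under which *every* minimizer of the empirical least squares loss has stochastic error of exact order $B^2L^2/n$ in the source domain. In the target domain, this error is multiplied by an extreme quantile of the ratio. These results give the exact power of the logarithm in the known bounds. They also show that no depth $L\le\sqrt n$ and no ceiling $B$ attain the minimax rate. The loss is logarithmic under sub-exponential tails and polynomial under polynomial tails, however high their order. As applications, we show that the three source-to-target factors of Xu, Yu and Huang are attained by their own estimator, and that regression corrected with the true density ratio pays the same factors in full.

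## 1. Introduction

A density ratio converts expectations under one distribution into expectations under another, which makes it the basic tool for handling covariate shift. Even for two gamma or two normal distributions, the ratio is often unbounded. In this paper, we find the exact order of the risk of the deep least squares estimator of such a ratio.

Let $X^s\sim P$ and $X^t\sim Q$ be the source and target covariates in $\mathbb R^d$. We assume that $P$ has a Lebesgue density and that $r_0=dQ/dP$ exists and belongs to $L^2(P)$. Two independent i.i.d. samples $X^s_1,\dots,X^s_n$ and $X^t_1,\dots,X^t_n$ are observed. The source and target risks of an estimator are
$$
\mathcal R^s(\hat r)=\mathbb E\|\hat r-r_0\|_P^2,\qquad \mathcal R^t(\hat r)=\mathbb E\|\hat r-r_0\|_Q^2,
$$
where $\|\cdot\|_P$ and $\|\cdot\|_Q$ are the $L^2$ norms. For a smoothness index $\beta$, we write $a=2\beta/(d+2\beta)$.

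Feng et al. [8] obtained the rate $n^{-a}$, up to logarithms, when $r_0^2$ is sub-exponential. Xu, Yu and Huang [21] allowed an unbounded domain, polynomial growth of degree $m$, and a sub-exponential $r_0$. For networks truncated at $(\log n)^{1+\kappa}$, they proved
$$
\mathcal R^s(\hat r_{\rm LS})\lesssim n^{-a}(\log n)^{(8+4\kappa)\vee 2m},\tag{1}
$$
with one more factor $\log n$ in the target domain. Later work treats kernel estimators of unbounded ratios [15] and pointwise estimation by local polynomials [10].

Consider the opening example of [21], where $P=\mathrm{Gamma}(1,1)$, $Q=\mathrm{Gamma}(2,1)$ and $r_0(x)=x$ on the support. The ceiling enters (1) through a worst-case bound on the loss. The additional logarithm for $\mathcal R^t$ allows all the error to lie where $r_0\asymp\log n$, a region of polynomially small probability. Both steps look wasteful. Does the estimator really behave so badly?

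It does. The least squares loss rewards a function that jumps to its ceiling on a set containing target observations and no source observations. A network of depth $L$ stores about $L^2$ bits, and a set of source probability $L^2/n$ that avoids the source sample can be described with that many bits. The reward is largest where $r_0$ is largest. We prove that functions close to $r_0$ cannot collect a comparable reward, so every minimizer makes large errors in the region that the target weights most heavily.

Kato and Teshima [12] identified this kind of overfitting and named it train-loss hacking. Kitazawa [13] bounded the error of Lipschitz ratio estimators on compact supports. In regression, Kur and Rakhlin [14] gave lower bounds for least squares over convex classes. Fan, Gu and Zhou [7] found the rate of deep least squares under heavy-tailed noise, up to logarithms, by exhibiting a bad network with small empirical loss. The closest argument is in [20], which turns a training gain into a risk lower bound for all near-minimizers in regression with looped networks. Our proof has the same outline. Here the gain must be matched within a constant factor, uniformly over a growing ceiling and a growing ratio, and the error must also be located. To our knowledge, no matching lower bound was known for a deep density ratio estimator with unbounded ratio.

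This paper makes two contributions. Firstly, we determine the risk of the least squares estimator up to constants. The exponent in (1) can be lowered to $4+2\kappa$ and no further. Under the best tuning, the worst-case rate is $(\log^2n/n)^a$ for sub-exponential tails and $n^{-a_\alpha}$ for polynomial tails of order $\alpha$, where
$$
\frac1{a_\alpha}=\frac1a+\frac2{\alpha-2}.\tag{2}
$$
In contrast, the minimax rate is $n^{-a}$ whenever $\alpha>2+4\beta/d$. Secondly, we show that the transfer factors $\log n$, $(\log n)^m$ and $\exp(c\sqrt{\log n})$ of [21] are all attained, and that oracle loss correction does not remove them.

Section 2 fixes the notation. Section 3 treats the least squares and logistic estimators. Sections 4 and 5 contain the applications to covariate shift, and Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Loss functions

The least squares loss [11] and the logistic loss are
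$$
\mathcal L_n(f)=\frac1n\sum_{i=1}^n\{f(X_i^s)^2-2f(X_i^t)\},\qquad
\mathcal J_n(f)=\frac1n\sum_{i=1}^n\Big\{\log(1+f(X_i^s))+\log\Big(1+\frac1{f(X_i^t)}\Big)\Big\}.
$$
Since an infimum need not be attained, a *minimizer* is any measurable choice whose loss is within $1/n$ of the infimum. Our results hold for every such choice.

### 2.2. Local Hölder class

Let $s=\lceil\beta\rceil-1$. The ball $\mathcal H^\beta([0,1]^d,b)$ consists of the functions whose partial derivatives up to order $s$ are bounded by $b$, those of order $s$ being $(\beta-s)$-Hölder with constant $b$.

**Definition 2.1** (Local Hölder class [21]). A function $f$ belongs to $\mathcal H^\beta_{\rm Loc}(\mathbb R^d,G)$ if $x\mapsto f(2ux-u1_d)$ belongs to $\mathcal H^\beta([0,1]^d,G(u))$ for every $u>0$.

For a density ratio, we require only that some $P$-version belongs to the class.

### 2.3. Neural networks

Let $\mathcal N(L,M)$ be the set of ReLU networks on $\mathbb R^d$ with at most $L$ hidden layers, at most $M$ neurons per layer, and arbitrary real weights. Throughout, the width is a fixed number $M\ge M_0(d)$, where $M_0(d)$ is large enough for Lemmas A.1 and A.5. For a ceiling $B\ge1$, put
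$$
\mathcal F(L,B)=\{f\in\mathcal N(L,M):0\le f\le B\},\qquad
\mathcal A_L(h)=\inf_{g\in\mathcal N(L/2,M/2)}\|g-h\|_P^2,\qquad \nu=\frac{L^2}{n}.
$$
Truncating a network to an interval costs two layers. As in [21], $\hat r_{\rm LS}$ minimizes $\mathcal L_n$ over $\mathcal F(L,B)$, and $\hat r_{\rm LR}$ minimizes $\mathcal J_n$ over $\{f\in\mathcal F(L,B):f\ge1/B\}$.

### 2.4. Tail level

The following quantity plays the role of the upper $\nu$-quantile of $r_0(X^s)$. A box is a product of closed intervals.

**Definition 2.2** (Tail level). Let $K\ge1$. A number $\tau\ge1/K$ is a *tail level* with constant $K$ if

(i) some box $S\subset[-n^K,n^K]^d$ has $P(S)\ge\nu/K$ and $\tau\le r_0\le2\tau$ almost surely on $S$;

(ii) $\mathbb E_P[r_0^2\mathbf 1(r_0>K\tau)]\le K\tau^2\nu$.

Condition (ii) implies
$$
\mathbb E_P[r_0\mathbf 1(r_0>K'\tau)]\le (K/K')\,\tau\nu\qquad\text{for all }K'\ge K.\tag{3}
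$$

## 3. Density ratio estimation: exact error analysis

### 3.1. Estimation based on least squares loss

Our main result holds for each individual pair $(P,Q)$ and does not assume smoothness.

**Theorem 3.1.** *Assume that*

*(i) the first coordinate of $X^s$ has a density bounded by $K$;*

*(ii) $\tau$ is a tail level with constant $K$;*

*(iii) $L\ge(\log n)^2$ and $B\ge4\tau$.*

*Then there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $\mathcal A_L(r_0)\le cB\tau\nu$,*
$$
\mathcal R^s(\hat r_{\rm LS})\asymp \frac{B^2L^2}{n}+\mathbb E_P(r_0-B)_+^2,\qquad
\mathcal R^t(\hat r_{\rm LS})\asymp \tau\,\frac{B^2L^2}{n}+\mathbb E_Q(r_0-B)_+^2 .
$$
*All constants depend only on $d$, $M$ and $K$.*

The second term in each risk is the bias of truncation. The first shows that the ceiling is paid for in full, even if $r_0$ is bounded. The proof also gives the lower bounds for any estimator whose optimization error is at most a small multiple of $B\tau\nu$. An algorithm with smaller risk must therefore stop short of the minimum.

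We next specialize to the setting of [21, Theorem 3.1]. Let $z(s)=\inf\{t:P(r_0>t)\le e^{-s}\}$.

**Theorem 3.2.** *Assume that*

*(i) $r_0\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,G)$ with $G(u)=c_0(1+u^m)$;*

*(ii) $r_0(X^s)$ and $\|X^s\|_\infty$ are sub-exponential;*

*(iii) the first coordinate of $X^s$ has a bounded density;*

*(iv) $z(s)\asymp s^\gamma$ as $s\to\infty$, for some $\gamma\in[0,1]$.*

*Then, for $L\asymp n^{d/(2d+4\beta)}\log n$, $B=(\log n)^{1+\kappa}$ with $\kappa\in(0,1]$, and all large $n$,*
$$
\mathcal R^s(\hat r_{\rm LS})\asymp n^{-a}(\log n)^{4+2\kappa},\qquad
\mathcal R^t(\hat r_{\rm LS})\asymp n^{-a}(\log n)^{4+2\kappa+\gamma}.
$$
*Without (iv), the upper bound on $\mathcal R^s$ holds for all large $n$, and the lower bound on $\mathcal R^s$ holds for infinitely many $n$.*

Conditions (i) and (ii) and the tuning are those of [21]. Thus the exponent $4+2\kappa$ cannot be reduced for any pair that satisfies their assumptions and (iii). The growth degree $m$ affects only the constant. The gamma example has $z(s)=s$, so the additional logarithm in the target domain is real.

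One may hope to do better with other hyper-parameters, or to weaken the tail condition. To address both questions, fix $m\ge\beta\vee1$ and consider two classes of pairs satisfying condition (i) of Theorem 3.2:

- $\mathcal P_{\exp}$, where $\mathbb E_Pe^{r_0/c_0}\le2$ and $\mathbb Ee^{\|X^s\|_\infty/c_0}\le2$;
- $\mathcal P_\alpha$, where $\mathbb P(\|X^s\|_\infty>u)\le c_0u^{-m\alpha}$ for all $u>0$, so that $P(r_0>t)\lesssim t^{-\alpha}$.

**Theorem 3.3.** *Assume that $\alpha>2$ and that $c_0$ is sufficiently large. Then, with $a_\alpha$ given by (2),*
$$
\inf_{L\le\sqrt n,\ B\ge1}\ \sup_{\mathcal P_{\exp}}\mathcal R^s(\hat r_{\rm LS})\asymp\Big(\frac{\log^2n}{n}\Big)^{a},\qquad
\inf_{L\le\sqrt n,\ B\ge1}\ \sup_{\mathcal P_\alpha}\mathcal R^s(\hat r_{\rm LS})\asymp n^{-a_\alpha}.
$$

These losses are caused by the estimator, as the following comparison shows.

**Proposition 3.4.** *For sufficiently large $c_0$, the minimax source risk is of order $n^{-a}$ over $\mathcal P_{\exp}$, and also over $\mathcal P_\alpha$ if $\alpha>2+4\beta/d$. It is attained by fitting the least squares estimator separately on dyadic shells, each with its own depth and ceiling.*

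For example, when $d=2$, $\beta=1$ and $\alpha=6$, the minimax rate is $n^{-1/2}$, while the best-tuned $\hat r_{\rm LS}$ has rate $n^{-2/5}$. Since $a_\alpha<a$ for every finite $\alpha$, the near-optimality in [21] fails if the sub-exponential conditions are replaced by moment conditions of any fixed order.

### 3.2. Estimation based on logistic regression loss

For the logistic estimator, the exponent of $\log n$ in [21, Theorem 3.3] is $(11+7\kappa)\vee(2m+3+3\kappa)$. This exceeds the exponent in (1) and suggests that the logistic loss is the weaker choice. The next result rules that out at the level of rates.

**Theorem 3.5.** *Assume conditions (i) and (ii) of Theorem 3.2, and that $1/r_0(X^s)$ is sub-exponential. Then, with the same $L$ and $B$ and for all large $n$,*
$$
\mathcal R^s(\hat r_{\rm LR})\lesssim n^{-a}(\log n)^{4+2\kappa}.
$$
*If (iii) and (iv) also hold, then $\mathcal R^\jmath(\hat r_{\rm LR})\lesssim\mathcal R^\jmath(\hat r_{\rm LS})$ for $\jmath=s,t$.*

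## 4. Error control under covariate shift

Corollary 4.2 and Propositions 4.3–4.4 of [21] bound the target risk of an estimator with ceiling $B$ by a multiple of its source risk, plus $O(B^2/n)$. The multiple is of order $\log n$ for a sub-exponential ratio. It is $(\log n)^m$ for a ratio of polynomial growth with sub-exponential covariates, and $\exp(c\sqrt{\log n})$ for a ratio of exponential growth with sub-Gaussian covariates. All three factors are attained on the distributions used in that paper.

**Theorem 4.1.** *Assume that $n^\theta\le L\le n^{1/2-\theta}$ for a fixed $\theta>0$.*

*(a) Let $P=\bigotimes_{j=1}^d\mathrm{Gamma}(j,2)$ and $Q=\bigotimes_{j=1}^d\mathrm{Gamma}(j+1,2)$, with rate parameter 2, and put $\rho_n=(\log n)^d$.*

*(b) Let $P=N(0,1)$ and $Q=N(\mu,1)$ with $\mu>0$, and put $\rho_n=\exp\{\mu\sqrt{2\log(n/L^2)}\}$.*

*In both cases there is a tail level $\tau\asymp\rho_n$ with a constant independent of $n$. If $B/\rho_n\to\infty$, then for all large $n$,*
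$$
\mathcal R^s(\hat r_{\rm LS})\asymp B^2L^2/n,\qquad \mathcal R^t(\hat r_{\rm LS})\asymp\rho_n\,\mathcal R^s(\hat r_{\rm LS}).
$$

Case (a) is the simulation design of [21]. It attains the first factor when $d=1$, and the second with $m=d$ in general. Case (b) attains the third, up to the value of $c$. The additive term $B^2/n$ is negligible in each case.

## 5. Nonparametric regression with loss correction

In the experiments of [21], weighting the regression loss by the true density ratio did worse than not weighting it. We now prove a counterpart of this observation at the level of rates. Let $Y_i=f_0(X_i^s)+\varepsilon_i$ with i.i.d. errors. Let $\hat f^s$ and $\hat f^{\rm or}$ minimize, over $\mathcal F(L,2)$, the respective losses
$$
\frac1n\sum_{i=1}^n\{Y_i-f(X^s_i)\}^2\qquad\text{and}\qquad\frac1n\sum_{i=1}^nr_0(X_i^s)\{Y_i-f(X^s_i)\}^2 .
$$

**Theorem 5.1.** *Assume that*

*(i) $0\le f_0\le1$, and $\varepsilon$ is independent of $X^s$, with a fixed, centered, nondegenerate law on $[-1,1]$;*

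*(ii) conditions (i) and (ii) of Theorem 3.1 hold with $K$ independent of $n$;*

*(iii) $L\ge(\log n)^2$ and $\mathcal A_L(f_0)=o(\nu)$.*

*Then, for all large $n$,*
$$
\mathbb E\|\hat f^s-f_0\|_Q^2\ \lesssim\ \tau\,\frac{L^2}{n}\ \asymp\ \mathbb E\|\hat f^{\rm or}-f_0\|_Q^2 .
$$

By Lemma A.1, condition (iii) holds under the smoothness, covariate and depth assumptions of [21, Theorem 5.1]. For the pairs in Theorem 4.1, the corrected estimator therefore loses exactly the factor $\rho_n$. For the uncorrected estimator, this factor is only an upper bound.

## 6. Conclusion

We have determined the risk of every least squares minimizer over deep networks of fixed width. Part of the logarithmic factor in [21] can be removed. The dependence on the ceiling, the need for tails lighter than any fixed polynomial, and the source-to-target factors cannot.

Our lower bounds concern near-minimizers with unrestricted weights, and their constants are small. They do not describe early-stopped gradient methods. We have not proved a matching lower bound for the logistic estimator, nor a strict separation of the two estimators in Theorem 5.1. These questions, and the case of growing width, remain open.

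# Appendix

The letters $c,C$ denote positive constants that may change from line to line. For i.i.d. observations $T_1,\dots,T_n$, we write $\mathbb E_n$ for the sample average and $\mathbb E_T$ for the expectation over an independent copy.

## A. Auxiliary lemmas

### A.1. Approximation on an unbounded domain

We use Theorem 1 of Siegel [16] with $p=q=\infty$. For $h\in\mathcal H^\beta([0,1]^d,b)$ and $L\ge1$, it gives $g\in\mathcal N(L,25d+31)$ with
$$
\sup_{[0,1]^d}|g-h|\le C(\beta,d)\,b\,L^{-2\beta/d}.\tag{4}
$$
Let $U_1=\{\|x\|_\infty\le2\}$ and $U_j=\{2^{j-1}<\|x\|_\infty\le2^j\}$ for $j\ge2$. Write $G_j=G(2^j)$.

**Lemma A.1.** *If $h\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,G)$, then $\mathcal A_L(h)\le C L^{-4\beta/d}\sum_{j\ge1}j^{8\beta/d}G_j^2P(U_j)$.*

*Proof.* Let $L_j=\lfloor cL/j^2\rfloor$. When $L_j\ge1$, rescaling (4) gives a network $g_j$ of depth $L_j$ with error at most $CG_j(j^2/L)^{2\beta/d}$ on $U_j$. When $L_j=0$, the zero function satisfies the same bound.

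Let $\chi_j$ be a trapezoidal function of $\|x\|_\infty$ with values in $[0,1]$ that vanishes outside $U_j$. Set
$$
g=\sum_{j:L_j\ge1}\max\{-G_j\chi_j,\ \min(g_j,G_j\chi_j)\}.
$$
Compute the summands one after another, carrying $x$ and the partial sum. The width depends only on $d$, and the depth is at most $C\sum_jL_j\le L/2$ for small $c$. Now let $\chi_j$ increase to 1 on the interior of $U_j$. The boundaries are $P$-null and $|h|\le G_j$ on $U_j$, so dominated convergence gives the claim. ∎

### A.2. Complexity of the network class

The next count follows the method of Goldberg and Jerrum [9]; see also [2]. What matters is that no logarithm multiplies $L^2$.

**Lemma A.2.** *Let $0<\epsilon<1$. On any $N$ points, every subclass of $\mathcal F(L,B)$ contains an $\epsilon B$-net, in the supremum norm, of log-cardinality at most $C(d,M)L\{L+\log(N/\epsilon)\}$.*

*Proof.* The networks can be described by $p\le CL$ parameters. Fix one of the points and one of the $2^{LM}$ on/off patterns of the neurons. Under this pattern, every pre-activation is a polynomial of degree at most $L+1$ in the parameters. So is the output minus $j\epsilon B$, for $0\le j\le\lceil1/\epsilon\rceil$.

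Collect these polynomials over all points and patterns. Their signs determine the true pattern at each point, layer by layer, and then determine the output within $\epsilon B$. By [1, Theorem 8.3], $J\ge p$ polynomials of degree at most $L+1$ in $p$ variables have at most $2\{2eJ(L+1)/p\}^p$ sign vectors. Here we may take $J\le CNL2^{LM}/\epsilon$. Choose one member of the subclass for each sign vector that occurs in it. ∎

### A.3. Stochastic error analysis

Suppose that each observation $T$ contains one or two covariates. Consider a family $(h_f)$ indexed by a subclass of $\mathcal F(L,B)$. We call it *$\Lambda$-Lipschitz* if $|h_f(T)-h_{f'}(T)|$ is at most $\Lambda$ times the maximum of $|f-f'|$ over these covariates.

**Lemma A.3.** *Assume that $L\ge\log n$, $|h_f|\le\log n$, and $(h_f)$ is $(n/B)$-Lipschitz. Then, for a constant $C_*=C_*(d,M)$,*
$$
\mathbb E\sup_f\{\mathbb E_nh_f-\mathbb E_T(e^{h_f}-1)\}\le C_*\nu .
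$$

*Proof.* We use a large ghost sample, a device found in [6]. Draw i.i.d. copies $T_{ij}$ for $i\le n$ and $j\le n^4$, and let $\bar{\mathbb E}$ be the average over this pool. Realize $T_i$ as an independent uniform draw from row $i$. Given the pool, Lemma A.2 with $\epsilon=n^{-3}$ provides an $n^{-2}$-net of $(h_f)$ on the pool. Its log-cardinality is at most $D=CL^2\ge1$.

For each $h$ in the net, independence across rows and $1+y\le e^y$ give
$$
\mathbb E\big[\exp\{n\mathbb E_nh-n\bar{\mathbb E}(e^h-1)\}\mid\text{pool}\big]\le1 .
$$
By Jensen's inequality, the maximum of $\mathbb E_nh-\bar{\mathbb E}(e^h-1)$ over the net has expectation at most $D/n$. Since $e^{h_f}\le n$, passing to the whole family adds at most $2/n$. Finally, symmetrization and the maximal inequality for finitely many Rademacher sums give
$$
\mathbb E\sup_f(\bar{\mathbb E}-\mathbb E_T)e^{h_f}\le2n\{(2D/n^5)^{1/2}+n^{-2}\}.
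$$
The three terms sum to at most $8D/n$. ∎

Applied to a small multiple of the loss, Lemma A.3 yields upper bounds. Applied to a large multiple, it yields lower bounds.

**Lemma A.4.** *Let $L\ge\log n$ and $t,\eta>0$. Assume that $(u_f)$ is $2t$-Lipschitz and satisfies*
$$
\mathbb E_Tu_f=0,\qquad |u_f|\le2Bt,\qquad \mathbb E_Tu_f^2\le2tV(f).
$$
*If an estimator $\hat f$ satisfies $\mathbb E\,\mathbb E_nu_{\hat f}\ge\eta Bt\nu$, then $\mathbb EV(\hat f)\ge cB^2t\nu$ for $n\ge n_0$. Here $c$ and $n_0$ depend only on $\eta,d,M$.*

*Proof.* Put $\lambda=4C_*/\eta$ and $h_f=\lambda u_f/(2Bt)$. Then $|h_f|\le\lambda$, so $e^{h_f}-1\le h_f+e^\lambda h_f^2/2$. For $n\ge e^\lambda$, Lemma A.3 gives
$$
2C_*\nu\le\mathbb E\,\mathbb E_nh_{\hat f}\le C_*\nu+\frac{\lambda^2e^\lambda}{4B^2t}\,\mathbb EV(\hat f).
$$
Rearranging proves the claim. ∎

### A.4. Networks that avoid a sample

General memorization theorems such as [19] lose logarithmic factors, which Lemma A.4 cannot absorb. We avoid this loss by allowing errors on one side. The construction is a Bloom filter [4] with one random hash function [5], implemented by bit extraction [3].

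**Lemma A.5.** *There is $b=b(d)>0$ such that the following holds for $n\ge n_0(d,K)$ and $L\ge(\log n)^2$. Let $S\subset[-n^K,n^K]^d$ be a box, and let $Z\subset\mathbb R^d$ and $W\subset S$ be finite. Assume that*

*(i) $|Z\cap S|\le bL^2$;*

*(ii) the first coordinates satisfy $|z_1-w_1|\ge n^{-2}$ for all $z\in Z$ and $w\in W$.*

*Then, for any nonnegative weights on $W$, some $\psi\in\mathcal N(L/2,M/2)$ with values in $[0,1]$ vanishes on $Z$ and equals 1 on a subset of $W$ carrying at least half of the weight.*

*Proof.* *Step 1. Hashing.* Let $k=2^\ell$ be the largest power of two below $cL$, where $c=c(d)$ is small. Put $b=c^2/32$, so that $|Z\cap S|\le k^2/8$. For $\xi$ uniform on $[0,n^2]$, define
$$
H(x)=\big\lfloor k^2\,\mathrm{frac}\{\xi(x_1+n^K)\}\big\rfloor\in\{0,\dots,k^2-1\}.
$$
If $H(z)=H(w)$, then $\xi|z_1-w_1|$ lies within $k^{-2}$ of an integer. By (ii), this variable is uniform on an interval of length at least 1, so the event has probability at most $4/k^2$. Hence each $w\in W$ satisfies $H(w)\notin H(Z\cap S)$ with probability at least $1/2$.

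Fix $\xi$ for which such points carry at least half of the weight. Let $e_j=\mathbf 1\{j\notin H(Z\cap S)\}$. It suffices to compute $\mathbf 1_S(x)e_{H(x)}$ on $Z\cup W$.

*Step 2. Implementation.* First allow threshold gates. The map $y\mapsto(\mathbf 1\{y\ge\frac12\},\,2y-\mathbf 1\{y\ge\frac12\})$ extracts one binary digit of $y\in[0,1)$. Choose $J=O(K\log n)$ with $2^J>2n^{K+2}$, and extract $J+2\ell$ digits of $2^{-J}\xi(x_1+n^K)$. For $x\in S$, the last $2\ell$ digits give integers $i_1,i_2\in[0,k)$ with $H(x)=ki_1+i_2$.

Let $y_i=\sum_{j=0}^{k-1}e_{ki+j}2^{-j-1}$. In $k$ steps, compute
$$
y_{i_1}=y_0+\sum_{i=1}^{k-1}(y_i-y_{i-1})\mathbf 1\{i_1\ge i\}.
$$
In $k$ further steps, extract its digits and accumulate $\sum_{j<k}(e_{ki_1+j}-|i_2-j|)_+=e_{H(x)}$. Subtract the number of violated inequalities among the $2d$ that define $S$, and truncate to $[0,1]$. The accumulated sum is always 0 or 1, so the result is 0 outside $S$.

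This computation has width depending only on $d$ and depth at most $C(d)(k+J)\le L/2$. On the finite set $Z\cup W$, each gate $\mathbf 1\{y\ge0\}$ agrees with $(Ny+1)_+-(Ny)_+$ for large $N$. This substitution gives $\psi$. ∎

## B. Proofs of main results

### B.1. Proof of Theorem 3.1

Write $\hat r=\hat r_{\rm LS}$, $T=(X^s,X^t)$, $r_B=r_0\wedge B$ and $\Delta_f=f-r_B$. For $0\le f\le B$, define
$$
\mathcal E(f)=\|f-r_0\|_P^2-\mathbb E_P(r_0-B)_+^2=\|\Delta_f\|_P^2+2\mathbb E_P[(r_0-B)_+(B-f)].
$$
If $g$ is the truncation of $g_0$ to $[0,B]$, then
$$
\mathcal E(g)\le\|g_0-r_0\|_P^2.\tag{5}
$$
Indeed, $|g-r_0|\le|g_0-r_0|$ unless both $g_0$ and $r_0$ exceed $B$, and in that case $|g-r_0|=(r_0-B)_+$.

**Lemma B.1.** *If $L\ge6\vee\log n$, then*
$$
\mathcal R^s(\hat r)\le\mathbb E_P(r_0-B)_+^2+2\mathcal A_L(r_0)+CB^2\nu .
$$
*If the observations outside a fixed set $U$ are dropped from $\mathcal L_n$, the same bound holds with all integrals restricted to $U$.*

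*Proof.* Let $\ell_f(T)=f(X^s)^2-r_B(X^s)^2-2\Delta_f(X^t)$. Then $\mathbb E_T\ell_f=\mathcal E(f)$ and $|\ell_f|\le3B^2$. Since $r_0\Delta_f^2\le B\Delta_f^2+B(r_0-B)_+(B-f)$,
$$
\mathbb E_T\ell_f^2\le8B^2\|\Delta_f\|_P^2+8\mathbb E_P[r_0\Delta_f^2]\le16B^2\mathcal E(f).
$$
Take $h_f=-\ell_f/(32B^2)$. The bound $e^h-1\le h+h^2$ for $|h|\le1$ gives $\mathbb E_T(e^{h_f}-1)\le-\mathcal E(f)/(64B^2)$. By Lemma A.3, for every fixed $g\in\mathcal F(L,B)$,
$$
\mathbb E\mathcal E(\hat r)\le2\mathbb E\,\mathbb E_n\ell_{\hat r}+64C_*B^2\nu\le2\mathcal E(g)+2/n+64C_*B^2\nu .
$$
Now use (5). For the last assertion, multiply $f$ and $r_B$ by $\mathbf 1_U$ throughout. ∎

*Upper bounds.* Lemma B.1 gives the source bound. Splitting at $r_0=K\tau$ and using (3), any estimator with values in $[0,B]$ satisfies
$$
\mathcal R^t\le K\tau\mathcal R^s+2B^2\tau\nu+2\mathbb E_Q(r_0-B)_+^2.\tag{6}
$$
Since $\tau\mathbb E_P(r_0-B)_+^2\le\mathbb E_Q(r_0-B)_+^2$, the target bound follows.

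*Lower bounds.* The truncation terms are lower bounds because $\hat r\le B$. We obtain the other terms in three steps.

*Step 1. Every minimizer has a large training gain.* Put $b'=\min(b/2,1/K)$, and take $c=b'/128$ in the theorem. Shrink the box in Definition 2.2 until $P(S)=b'\nu$. Choose $g_0\in\mathcal N(L/2,M/2)$ with $\|g_0-r_0\|_P^2\le2cB\tau\nu$, and let $g$ be its truncation to $[0,B]$. On $S$ we have $\tau\le r_0\le B/2$, so the Cauchy–Schwarz inequality gives
$$
\mathbb E_Q[\mathbf 1_S(B-g)]\ge\tau\Big\{\frac{Bb'\nu}2-(b'\nu)^{1/2}(2cB\tau\nu)^{1/2}\Big\}\ge\frac{b'B\tau\nu}4.\tag{7}
$$

Let $Z$ be the source sample. Let $W$ consist of the target observations in $S$ whose first coordinate is at least $n^{-2}$ away from those of all source observations. Give $x\in W$ the weight $B-g(x)$.

On the event $\Omega=\{|Z\cap S|\le bL^2\}$, take $\psi$ from Lemma A.5 and put $f=\max(g,B\psi)\in\mathcal F(L,B)$. This function equals $g$ on $Z$ and is at least $g$ everywhere. Therefore
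$$
\mathcal L_n(g)-\inf_{\mathcal F(L,B)}\mathcal L_n\ge\frac{\mathbf 1_\Omega}n\sum_{x\in W}\{B-g(x)\}.
$$
By Markov's inequality, $\mathbb P(\Omega)\ge1/2$. Given $X_i^t$, its separation from $Z$ fails with probability at most $2K/n\le1/4$. The two samples are independent, so the right side has expectation at least a quarter of the left side of (7).

By (5), $\mathbb E[\mathcal L_n(r_B)-\mathcal L_n(g)]=-\mathcal E(g)\ge-2cB\tau\nu$. Since $B\tau\nu\ge L^2/(Kn)$, we conclude that for large $n$,
$$
\mathbb E[\mathcal L_n(r_B)-\mathcal L_n(\hat r)]\ge\Big(\frac{b'}{16}-2c\Big)B\tau\nu-\frac1n\ge\frac{b'}{32}B\tau\nu.\tag{8}
$$

*Step 2. Reduction to a centered process.* Let $K'=256K/b'$, $t=K'\tau\ge1$ and $w=r_B\wedge t$. Define
$$
u_f(T)=\frac{w(X^t)}{r_0(X^t)}\Delta_f(X^t)-w(X^s)\Delta_f(X^s),\qquad V(f)=\mathbb E_P[w\Delta_f^2].
$$
The two terms of $u_f$ are independent and have equal means. Thus $u_f$ is centered and $\mathbb E_Tu_f^2\le(1+t)V(f)$. It is also $2t$-Lipschitz and bounded by $2Bt$.

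We have $f^2-r_B^2\ge2r_B\Delta_f$ and $|\Delta_f|\le B$. Moreover, $\Delta_f\le0$ where $r_0>B$. These facts give, for all $f\in\mathcal F(L,B)$,
$$
\mathcal L_n(r_B)-\mathcal L_n(f)\le2\mathbb E_nu_f+2B\,\mathbb E_n\Big[\frac{r_B-w}{r_0}(X^t)+(r_B-w)(X^s)\Big].
$$
By (3), the last term has expectation $4B\,\mathbb E_P(r_B-w)\le b'B\tau\nu/64$. Combining this with (8),
$$
\mathbb E\,\mathbb E_nu_{\hat r}\ge\frac{b'}{128K'}Bt\nu .
$$

*Step 3. Conclusion.* Lemma A.4 gives $\mathbb E\,\mathbb E_P[w\Delta_{\hat r}^2]\gtrsim B^2t\nu$. Note that $|\Delta_{\hat r}|\le|\hat r-r_0|$. Using $w\le t$ gives $\mathcal R^s\gtrsim B^2\nu$. Using $w\le r_0$ gives $\mathcal R^t\gtrsim B^2\tau\nu$. ∎

### B.2. Proof of Theorem 3.2

Here $\nu\asymp n^{-a}\log^2n$. The series in Lemma A.1 converges, so $\mathcal A_L(r_0)\lesssim n^{-a}=o(\nu)$. Both truncation terms are $O(e^{-cB})=o(1/n)$. Lemma B.1 now gives the upper bound on $\mathcal R^s$.

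Put $z_n=z(\frac a2\log n)$ and $z_n'=z(4\log n)$. Since $\mathbb E_Pr_0=1$ and $r_0$ is sub-exponential, $1/2\le z_n\le z_n'\lesssim\log n$ for large $n$. We construct a tail level whenever
$$
z_n'\le K_0z_n\tag{9}
$$
for a fixed $K_0$.

For large $C$, the set $\{z_n\le r_0\le z_n',\ \|x\|_\infty\le C\log n\}$ has probability at least $n^{-a/2}/2$. By (i), the cube $[-C\log n,C\log n]^d$ splits into $(\log n)^{O(1)}$ boxes, on each of which $r_0$ oscillates by at most $1/4$. One of these boxes, say $S$, meets the preceding set in probability at least $\nu$.

Let $\tau=\min_Sr_0\in[z_n/2,z_n']$, so that $r_0\le2\tau$ on $S$. By the Cauchy–Schwarz inequality, $\mathbb E_P[r_0^2\mathbf 1(r_0>z_n')]\lesssim n^{-2}$. Together with (9), this shows that $\tau$ is a tail level with a fixed constant. Also $\tau=o(B)$, so Theorem 3.1 applies.

Under (iv), condition (9) holds for all large $n$, and $\tau\asymp(\log n)^\gamma$. Without (iv), take $p=\lceil8/a\rceil$ and $K_0=2p$. If (9) failed for all large $n$, then $z_{n^p}\ge z_n'>2p\,z_n$ for all large $n$. Along the sequence $n^{p^k}$, the quantile would grow at least as fast as $(2p)^k$, contradicting $z_n\lesssim\log n$. Hence (9) holds infinitely often. ∎

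### B.3. Proof of Theorem 3.3

Denote the claimed rate by $\delta_n$, and define $\nu_*$ by $(n\nu_*)^{-2\beta/d}=\delta_n$. Then $\nu_*\log^2n=\delta_n$ for $\mathcal P_{\exp}$, and $\nu_*^{1-2/\alpha}=\delta_n$ for $\mathcal P_\alpha$.

*Step 1. Upper bounds.* Lemma A.1 gives $\mathcal A_L(r_0)\lesssim L^{-4\beta/d}$ uniformly over both classes. Apply Lemma B.1 with $L^2\asymp n\nu_*$. For $\mathcal P_{\exp}$, take $B=2c_0\log n$, so that the truncation term is $O(1/n)$. For $\mathcal P_\alpha$, take $B=\nu_*^{-1/\alpha}$, so that it is $O(B^{2-\alpha})=O(\delta_n)$.

*Step 2. A family of pairs.* Under $P$, let the coordinates be independent, and let all but the first be uniform on $[0,1]$.

- For $\mathcal P_{\exp}$, the first coordinate has density proportional to $e^{-(|x_1|\vee1)}$, and we put $k=1$.
- For $\mathcal P_\alpha$, it has density proportional to $(|x_1|\vee1)^{-m\alpha-1}$, and we put $k=m$.

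Let $\bar r(x)=\zeta(1+x_1^2)^{k/2}$, where $\zeta$ is the normalizing constant. The $j$th derivative of $\bar r$ is $O((1+|x_1|)^{k-j})$. Hence $\bar r$ is locally Hölder with $G(u)=C(1+u^{k\vee\beta})$.

Fix a small, smooth, nonzero function $\phi$ with integral zero and support in $(0,1)^d$. Put
$$
r_\omega(x)=\bar r(x)+N^{-\beta}\sum_{i\in\{0,\dots,N-1\}^d}\omega_i\,\phi(Nx-i),\qquad\omega_i\in\{0,1\}.
$$
The density of $P$ is constant on $[0,1]^d$. Therefore the $r_\omega$ are density ratios, bounded below by $\zeta/2$. The corresponding pairs belong to the class when $c_0$ is large. By the Varshamov–Gilbert bound [17, Lemma 2.9], for large $N$ at least $e^{cN^d}$ of the $r_\omega$ are $3\eta$-separated in $L^2(P)$, where $\eta=cN^{-\beta}$.

*Step 3. Small depth.* Suppose that each of these separated ratios is within $\eta$ of a network $f_\omega\in\mathcal N(L,M)$. Truncate the networks to $[0,C]$, where $C$ bounds all $r_\omega$ on the unit cube. The truncated networks are $\eta$-separated in $L^2(P)$, so each pair differs by more than $\eta/2$ with probability at least $c\eta^2$.

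By a union bound, some set of $O(\eta^{-2}N^d)$ points witnesses such a difference for every pair. Lemma A.2 then gives $N^d\le CL(L+\log N)$. This is false for $N=\lceil C'L^{2/d}\rceil$ with $C'$ large. Consequently, the worst-case risk is at least $cL^{-4\beta/d}$ for every $B$.

It remains to treat $L^{-4\beta/d}\le\epsilon\delta_n$, for a small constant $\epsilon\le1$ to be chosen. In this case $L\ge(\log n)^2$, $\nu_*\le\nu\le1$ and $\mathcal A_L(\bar r)\le C\epsilon\delta_n$. From now on we take $r_0=\bar r$, and write $\bar r(u)$ for its value at $x_1=u$.

*Step 4. Exponential tail.* If $B\le(\zeta a/2)\log n$, the truncation term is at least $P(\bar r\ge B+1)\gtrsim n^{-a/2}$, which suffices.

Otherwise, let $u=(a/16)\log(1/\nu)$, $S=[u,u+\frac12]\times[0,1]^{d-1}$ and $\tau=\bar r(u)\asymp\log(e/\nu)$. Then $P(S)\gtrsim e^{-u}\ge\nu$, and $\tau\le\bar r\le2\tau$ on $S$. For large $K$,
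$$
\mathbb E_P[\bar r^2\mathbf 1(\bar r>K\tau)]\lesssim e^{-K\tau/(2\zeta)}\le\nu .
$$
Thus $\tau$ is a tail level. Also $4\tau\le4\zeta(1+u)\le B$ for large $n$. Since $\nu\log(e/\nu)$ increases on $(0,1]$, we have $B\tau\nu\gtrsim\nu_*\log^2n=\delta_n$. For small $\epsilon$, Theorem 3.1 gives $\mathcal R^s\gtrsim B^2\nu\gtrsim\delta_n$.

*Step 5. Polynomial tail.* Let $u=\nu^{-1/(m\alpha)}$, $S=[u,2^{1/m}u]\times[0,1]^{d-1}$ and $\tau=\bar r(u)\asymp\nu^{-1/\alpha}$. Then $P(S)\asymp\nu$, and $\tau\le\bar r\le2\tau$ on $S$. Moreover, $\mathbb E_P[\bar r^2\mathbf 1(\bar r>\tau)]\asymp\tau^2\nu$, so $\tau$ is a tail level.

If $B<4\tau$, the truncation term is at least $c\tau^{2-\alpha}\asymp\nu^{1-2/\alpha}\ge\delta_n$. If $B\ge4\tau$, then $B\tau\nu\gtrsim\delta_n$, and for small $\epsilon$ Theorem 3.1 gives $\mathcal R^s\gtrsim B^2\nu\gtrsim\delta_n$. ∎

### B.4. Proof of Proposition 3.4

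The target laws in Step 2 above share one source law, and their pairwise Kullback–Leibler divergences are $O(N^{-2\beta})$. Fano's inequality, with $N$ a large multiple of $n^{1/(d+2\beta)}$, gives the lower bound $cn^{-a}$.

After enlarging $c_0$, the class $\mathcal P_{\exp}$ is contained in any given $\mathcal P_\alpha$. It therefore suffices to prove the upper bound for $\mathcal P_\alpha$. There $P(U_j)\le p_j:=C2^{-jm\alpha}$ and $G_j\asymp2^{jm}$.

If $np_j\ge1$, fit least squares on $U_j$ with ceiling $G_j$ and depth $\lceil(np_j)^{(1-a)/2}+\log n\rceil+6$. By Lemma B.1 and (4), the risk on $U_j$ is at most
$$
CG_j^2\{p_j^{1-a}n^{-a}+n^{-1}\log^2n\}.
$$
If $np_j<1$, use the zero function, whose risk on $U_j$ is at most $G_j^2p_j\le G_j^2p_j^{1-a}n^{-a}$.

The condition on $\alpha$ is equivalent to $\alpha(1-a)>2$, so $\sum_jG_j^2p_j^{1-a}<\infty$. The remaining terms sum to $O(n^{2/\alpha-1}\log^2n)=o(n^{-a})$. ∎

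### B.5. Proof of Theorem 3.5

We combine Lemma A.3 with the classical Hellinger argument for likelihoods [18]. Let $\tilde r$ be the truncation of $r_0$ to $[1/B,B]$. The tail assumptions give $\|r_0-\tilde r\|_P\lesssim e^{-cB}$, which is eventually smaller than any fixed power of $1/n$.

Let $\ell_f(T)$ now denote the summand of $\mathcal J_n(f)$, and put $h_f=(\ell_{\tilde r}-\ell_f)/2$. This family is $B$-Lipschitz and bounded by $\log(1+B)$, so Lemma A.3 applies for large $n$. By independence, $\mathbb E_Te^{h_f}=I_1I_2$, where
$$
I_1=\mathbb E_P\sqrt{\frac{1+\tilde r}{1+f}},\qquad I_2=\mathbb E_P\Big[r_0\sqrt{\frac{(1+\tilde r)f}{\tilde r(1+f)}}\Big].
$$
Let $v_f=(1+\sqrt{\tilde rf})/\sqrt{(1+\tilde r)(1+f)}\le1$. Replacing $r_0$ by $\tilde r$ in $I_2$ gives $I_1+I_2\le\mathbb E_P[(1+\tilde r)v_f]+n^{-2}$. Furthermore,
$$
(1+\tilde r)(1-v_f)\ge\frac{(1+\tilde r)(1-v_f^2)}2=\frac{(\sqrt{\tilde r}-\sqrt f)^2}{2(1+f)}\ge\frac{(\tilde r-f)^2}{16B^2}.
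$$
Since $\mathbb E_P(1+\tilde r)\le2+n^{-2}$ and $I_1I_2\le(I_1+I_2)^2/4$, we obtain
$$
\mathbb E_T(e^{h_f}-1)\le-\frac{\|f-\tilde r\|_P^2}{32B^2}+\frac3{n^2}.
$$
Lemma A.3 now yields, for every fixed $g$ in the class,
$$
\mathbb E\|\hat r_{\rm LR}-\tilde r\|_P^2\lesssim B^2\{\nu+[\mathbb E_T(\ell_g-\ell_{\tilde r})]_+\}.
$$

Let $D$ be the Bregman divergence generated by $x\log x-(1+x)\log(1+x)$. The second derivative of this function is at most $1/x$, so
$$
0\le D(x\|y)\le x\log(x/y)-x+y\le(x-y)^2/y .
$$
Hence
$$
\mathbb E_T(\ell_g-\ell_{\tilde r})=\mathbb E_P[D(r_0\|g)-D(r_0\|\tilde r)]\le B\|g-r_0\|_P^2 .
$$
Take for $g$ the truncation to $[1/B,B]$ of the approximant in Lemma A.1. The right side is then $O(Bn^{-a})$, which is $O(\nu)$ because $\kappa\le1$. Thus $\mathcal R^s(\hat r_{\rm LR})\lesssim B^2\nu$. The comparison with $\hat r_{\rm LS}$ follows from (6) and Theorem 3.2. ∎

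### B.6. Proof of Theorem 4.1

The ratio has the version $(2^d/d!)\prod_jx_j$ in (a) and $e^{\mu x-\mu^2/2}$ in (b). It is locally Hölder of every order, with polynomial $G$ in (a) and $G(u)=Ce^{Cu}$ in (b). The series in Lemma A.1 converges in both cases. Taking $\beta$ large gives $\mathcal A_L(r_0)=o(1/n)$.

It suffices to find $\tau\asymp\rho_n$ satisfying Definition 2.2(i) and
$$
\mathbb E_P[r_0^3\mathbf 1(r_0>K\tau)]\lesssim\tau^3\nu.\tag{10}
$$
Indeed, (10) implies Definition 2.2(ii) after enlarging $K$. Since $B\ge K\tau$ eventually, it also bounds the two truncation terms by $C\tau^2\nu$ and $C\tau^3\nu$. Theorem 3.1 then gives the result.

(a) Let $u=\theta\log n/(2d)$, $S=[u,u+1]^d$ and $\tau=2^du^d/d!$. For large $n$, we have $\tau\le r_0\le2\tau$ on $S$, and $P(S)\gtrsim e^{-2du}=n^{-\theta}\ge\nu$. The event $r_0>K\tau$ forces $\|X^s\|_\infty>K^{1/d}u$, which has probability at most $n^{-2}$ for large $K$. The Cauchy–Schwarz inequality gives (10).

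(b) Define $u$ by $\mathbb P(X^s>u)=\nu$, so that $u=\sqrt{2\log(1/\nu)}+o(1)$. Let $S=[u,u+\mu^{-1}\log2]$ and $\tau=r_0(u)\asymp\rho_n$. Then $P(S)\sim\nu$, and $\tau\le r_0\le2\tau$ on $S$. By Mills' ratio,
$$
\mathbb E_P[r_0^3\mathbf 1(r_0>\tau)]=e^{3\mu^2}\,\mathbb P(X^s>u-3\mu)\asymp\tau^3\nu .
$$
This proves (10). ∎

### B.7. Proof of Theorem 5.1

Now let $T=(X^s,\varepsilon)$, $\Delta_f=f-f_0$ and $\ell_f=\Delta_f^2-2\varepsilon\Delta_f$, so that $|\ell_f|\le4|\Delta_f|\le8$. Choose $g$, the truncation to $[0,1]$ of a member of $\mathcal N(L/2,M/2)$, with $\|g-f_0\|_P^2=o(\nu)$. Applying (3) with $K'$ arbitrarily large gives $\|g-f_0\|_Q^2=o(\tau\nu)$.

*Upper bounds.* For a weight function $0\le w\le t$, we have $\mathbb E_T[w\ell_f]=\mathbb E_P[w\Delta_f^2]$ and $\mathbb E_T(w\ell_f)^2\le16t\,\mathbb E_P[w\Delta_f^2]$. Apply Lemma A.3 to $h_f=-w\ell_f/(32t)$, as in Lemma B.1. For any estimator $\hat f$ in the class, this gives
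$$
\mathbb E\,\mathbb E_P[w\Delta_{\hat f}^2]\le2\mathbb E\,\mathbb E_n[w\ell_{\hat f}]+64C_*t\nu .
$$
With $w=t=1$, the source risk of $\hat f^s$ is $O(\nu)$. By (3), its target risk is $O(\tau\nu)$.

For $\hat f^{\rm or}$, take $t=K\tau$ and $w=r_0\wedge t$. By (3), replacing $w$ with $r_0$ changes each side by $O(\tau\nu)$. Also $\mathbb E\,\mathbb E_n[r_0\ell_{\hat f^{\rm or}}]\le\|g-f_0\|_Q^2+1/n$. Hence its target risk is $O(\tau\nu)$.

*Lower bound.* Choose $\sigma\in(0,\frac12]$ with $p_0=\mathbb P(\varepsilon\ge2\sigma)>0$. Shrink $S$ until $P(S)=b'\nu$, as in Section B.1. Let $W$ consist of the points $X_i^s\in S$ that satisfy $Y_i-g(X_i^s)\ge\sigma$ and whose first coordinate is at least $n^{-2}$ away from those of all other observations. Let $Z$ consist of the remaining covariates.

By Markov's inequality, the event $\{X_i^s\in S,\ |g-f_0|(X_i^s)\le\sigma,\ \varepsilon_i\ge2\sigma\}$ has probability at least $p_0b'\nu/2$ for large $n$. Given this event, with probability at least $1/4$ the point $X_i^s$ is separated and at most $bL^2$ other covariates lie in $S$. Therefore
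$$
\mathbb E\big[|W|\,\mathbf 1(|Z\cap S|\le bL^2)\big]\ge np_0b'\nu/8 .
$$

When $|Z\cap S|\le bL^2$, take $\psi$ from Lemma A.5 with equal weights. Replacing $g$ by $g+\sigma\psi\in\mathcal F(L,2)$ increases no squared residual. It lowers the weighted loss by at least $\tau\sigma^2|W|/(2n)$. Since $\|g-f_0\|_Q^2+1/n=o(\tau\nu)$, it follows that
$$
-\mathbb E\,\mathbb E_n[r_0\ell_{\hat f^{\rm or}}]\ge c\tau\nu .
$$

Finally, let $t=K'\tau$, $w=r_0\wedge t$ and $u_f=w\varepsilon\Delta_f$. Then $-r_0\ell_f\le2u_f+4(r_0-w)$. For a sufficiently large constant $K'$, (3) gives $\mathbb E\,\mathbb E_nu_{\hat f^{\rm or}}\ge c\tau\nu/4$. Lemma A.4 applies with $B=2$ and $V(f)=\mathbb E_P[w\Delta_f^2]\le\|\Delta_f\|_Q^2$. It yields $\mathbb E\|\hat f^{\rm or}-f_0\|_Q^2\gtrsim\tau\nu$. ∎

## References

[1] Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge Univ. Press.

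[2] Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* **20**.

[3] Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* **10**.

[4] Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors. *Commun. ACM* **13**.

[5] Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. *J. Comput. System Sci.* **18**.

[6] Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* **12**.

[7] Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *Ann. Statist.* **52**. arXiv:2203.10418.

[8] Feng, X., He, X., Jiao, Y., Kang, L. and Wang, C. (2024). Deep nonparametric quantile regression under covariate shift. *J. Mach. Learn. Res.* **25**.

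[9] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18**.

[10] Holzmann, H. and Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

[11] Kanamori, T., Hido, S. and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *J. Mach. Learn. Res.* **10**.

[12] Kato, M. and Teshima, T. (2021). Non-negative Bregman divergence minimization for deep direct density ratio estimation. *ICML*.

[13] Kitazawa, Y. (2025). Bounds on $L_p$ errors in density ratio estimation via $f$-divergence loss functions. *ICLR*. arXiv:2410.01516.

[14] Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. *COLT*.

[15] Liu, R.-R., Fan, J., Shi, L. and Guo, Z.-C. (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.

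[16] Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* **24**. arXiv:2211.14400.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[18] van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge Univ. Press.

[19] Vardi, G., Yehudai, G. and Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. *ICLR*. arXiv:2110.03187.

[20] *When does looping help? Adaptive depth and risk reversal in neural networks* (2026). arXiv:2612.36453.

[21] Xu, S., Yu, Z. and Huang, J. (2025). Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031.
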